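\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A Short Proof of Sun's Theorem on Linear Quadratic Control
with Fixed Terminal States and Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
J.~Sun obtained a feedback solution of the linear quadratic (LQ) control problem
with a fixed terminal state and finitely many integral quadratic constraints.
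His assumptions are that the system is controllable on every subinterval, that all
weights are positive semi-definite, that the control weight in the cost is uniformly
positive definite, and that some control is strictly feasible.
We give a short, self-contained proof of his theorem under the same assumptions,
including the unique solvability of the two Riccati equations with infinite boundary
values. The proof rests on one integration by parts for the linear Hamiltonian system.
It uses no penalization, weak convergence, maximum principle, or duality theorem.

\medskip
\noindent{\bf Key words.}
linear quadratic optimal control, fixed terminal state, integral quadratic constraint,
Hamiltonian system, Riccati equation

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 49N35, 93B05

\section{Introduction}

When the terminal state of a linear quadratic (LQ) problem is prescribed, the optimal
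feedback is built from a Riccati solution that blows up at the final time.
The optimal state and its adjoint have no such singularity. In this paper we work
with these two functions and obtain an elementary proof of a theorem of Sun \cite{Sun}.

Fix $0\le t<T$ and $x,y\in\R^n$. The state obeys
\begin{equation}\label{state}
\dot X(s)=A(s)X(s)+B(s)u(s),\quad s\in[t,T],\qquad X(t)=x,
\end{equation}
and $\cU(t,x,y)$ stands for the set of $u\in L^2(t,T;\R^m)$ for which $X(T)=y$.
On this set we have the functionals
\[
J_i(u)=\int_t^T\big[\ip{Q_i(s)X(s)}{X(s)}+\ip{R_i(s)u(s)}{u(s)}\big]ds,
\qquad i=0,1,\dots,k.
\]
Let $c=(c_1,\dots,c_k)^\top$ have positive entries. We call $u\in\cU(t,x,y)$
\emph{feasible} if $J_i(u)\le c_i$ for $i=1,\dots,k$, and \emph{strictly feasible}
if all $k$ inequalities are strict.

\medskip
\noindent{\bf Problem (CLQ).} Minimize $J_0(u)$ over the feasible controls $u$.
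\medskip

Assume that the weights are positive semi-definite, that $R_0$ is uniformly positive
definite, and that the system is controllable on every subinterval; see (H1) and (H2)
below. Sun proved that two Riccati equations with infinite boundary values are then
uniquely solvable. He also proved that, if a strictly feasible control exists, their
solutions and a finite-dimensional maximization give the optimal control as a feedback
of the state and the target. His argument finds minimizers by weak compactness, removes
the inequality constraints by the Lagrange duality theorem \cite{Luenberger}, and
replaces the condition $X(T)=y$ by a penalty $j|X(T)-y|^2$. The limit $j\to\infty$ is
then taken in the values, the Riccati solutions, the closed-loop transition matrices,
the affine terms, the states, and the controls.

Each of the two kinds of constraint has its own literature. Terminal constraints were
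treated by Dreyfus \cite{Dreyfus}, by the sweep method of Bryson and Ho \cite{BH},
and by Brunovsk\'y and Komorn\'{\i}k \cite{BK}. Principal solutions of Hamiltonian
systems, and their quotients as solutions of Riccati equations, are classical; see
Coppel \cite{Coppel} and Reid \cite{Reid}. Two papers without integral constraints are
closest to our treatment of the endpoints. Hindawi, Pomet, and Rifford
\cite[Section~4]{HPR} express the point-to-point cost of a time-invariant system through
the Hamiltonian flow, using the existence of minimizers and the maximum principle.
Chen, Georgiou, and Pavon \cite[Lemma~3]{CGP} show that the relevant blocks of a
time-varying flow are invertible, using the symplectic block identities and an auxiliary
Riccati equation. For integral quadratic constraints, the reduction to a parameter
selection problem, with gradient formulas, is found in Lim, Liu, Teo, and Moore
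\cite{LLTM}. Stochastic problems with terminal constraints, which we do not consider,
have since been studied by multipliers in \cite{BSX} and by penalization in \cite{AKPP}.

Our aim is to prove both main theorems of \cite{Sun}, with unchanged hypotheses, from a
single identity. This is Green's formula \eqref{green}, which pairs a solution of the
Hamiltonian system with an arbitrary trajectory of the control system.
We choose that trajectory in three ways.
\begin{itemize}
\item A trajectory supplied by controllability gives a strict inequality. It shows
at once that the Riccati solutions are well defined and that they are definite.
\item A second solution of the Hamiltonian system gives a conservation law. It yields
the symmetry and uniqueness of the Riccati solutions, the feedback, and the value.
\item A trajectory vanishing at both ends gives a quadratic estimate. It proves
optimality and differentiates the dual function, so that the multiplier can be found
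by calculus in $\R^k$.
\end{itemize}
The formula and the conservation law are classical, and we claim only the resulting
proof. It needs none of the approximating problems of \cite{Sun}. It also needs less
than a proof assembled from \cite{HPR} or \cite{CGP} and convex duality: there is no
prior existence theorem for minimizers, no maximum principle, no auxiliary Riccati
equation, and no separation theorem. Beyond calculus and linear algebra, we use only
the well-posedness of linear differential equations.

Section~2 lists the hypotheses, and Section~3 states the theorems.
Section~4 draws the consequences of Green's formula. Section~5 solves the Riccati
equations, and Section~6 solves Problem (CLQ). Two examples are worked out in
Section~7, and Section~8 concludes.

\section{Preliminaries}

We write $\Sy^n$ for the real symmetric $n\times n$ matrices, $\Sy^n_+$ for the positive
definite ones, $\sigma(M)$ for the spectrum of $M$, and $\|\cdot\|$ for the norm of
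$L^2(t,T;\R^m)$. Solutions of differential equations are locally absolutely continuous
and satisfy their equations almost everywhere. The time variable is often omitted.

A \emph{state-control pair} on $[a,b]\subseteq[0,T]$ is a pair $(Z,v)$ with
$v\in L^2(a,b;\R^m)$ and $\dot Z=AZ+Bv$ on $[a,b]$. The hypotheses are those of \cite{Sun}.

\medskip
\noindent{\bf(H1)} $A\in L^1(0,T;\R^{n\times n})$ and $B\in L^2(0,T;\R^{n\times m})$.
For $i=0,\dots,k$, the weights $Q_i\in L^1(0,T;\Sy^n)$ and $R_i\in L^\infty(0,T;\Sy^m)$
are positive semi-definite a.e. Moreover, $R_0\ge\delta I$ a.e.\ for some $\delta>0$.

\medskip
\noindent{\bf(H2)} Whenever $0\le a<b\le T$ and $\xi,\zeta\in\R^n$, some state-control
pair on $[a,b]$ has $Z(a)=\xi$ and $Z(b)=\zeta$.
\medskip

Recall that a linear equation $\dot z=Mz+f$, with $M$ and $f$ integrable on compact
subsets of an interval, has exactly one solution on that whole interval with a given
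value at a given point. Under (H1), variation of constants and the Cauchy--Schwarz
inequality give a constant $C$ such that every state-control pair on $[t,T]$ with
$Z(t)=0$ satisfies
\begin{equation}\label{bound}
\max_{t\le s\le T}|Z(s)|\le C\|v\|.
\end{equation}

\section{Main results}

Take any weights
\begin{equation}\label{QR}
Q\in L^1(0,T;\Sy^n),\quad R\in L^\infty(0,T;\Sy^m),\qquad
Q\ge0,\quad R\ \text{uniformly positive definite},
\end{equation}
and put $S=BR^{-1}B^\top\in L^1(0,T;\Sy^n)$. The two singular Riccati problems are
\begin{align}
\dot P+PA+A^\top P+Q-PSP&=0\ \text{ on }[0,T),
&\lim_{s\uparrow T}\min\sigma(P(s))&=\infty,\label{RicP}\\
\dot\Pi+\Pi A+A^\top\Pi-Q+\Pi S\Pi&=0\ \text{ on }(t,T],
&\lim_{s\downarrow t}\min\sigma(\Pi(s))&=\infty.\label{RicPi}
\end{align}

\begin{theorem}[{\cite[Theorem 3.1]{Sun}}]\label{thm1}
Assume {\rm(H1)}, {\rm(H2)} and \eqref{QR}, and let $t\in[0,T)$. Each of \eqref{RicP}
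and \eqref{RicPi} has exactly one $\Sy^n$-valued solution, and these solutions satisfy
$P\in C([0,T);\Sy^n_+)$ and $\Pi\in C((t,T];\Sy^n_+)$.
\end{theorem}

The target enters the feedback through the solutions of
\begin{align}
\dot\Phi&=(A-SP)\Phi\ \text{ on }[0,T), &\Phi(0)&=I,\label{Phi}\\
\dot\Psi&=-A^\top\Psi-Q\Phi\ \text{ on }[0,T], &\Psi(0)&=P(0).\label{Psi}
\end{align}
Proposition~\ref{propPhi} will show that $\Phi(s)$ is invertible for $s<T$ and tends to
$0$ as $s\uparrow T$, so that $\Psi$ is indeed defined up to $T$.

Let $\Gamma=[0,\infty)^k$. For $\lambda\in\Gamma$ the weights
\[
Q_\lambda=Q_0+\sum_{i=1}^k\lambda_iQ_i,\qquad
R_\lambda=R_0+\sum_{i=1}^k\lambda_iR_i
\]
satisfy \eqref{QR}. We denote the corresponding objects by
$S_\lambda,P_\lambda,\Pi_\lambda,\Phi_\lambda,\Psi_\lambda$, and set
\begin{align}
\eta_\lambda(s)&=-\big[\Psi_\lambda(T)\Phi_\lambda(s)^{-1}\big]^\top y,
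\qquad s\in[0,T),\label{eta}\\
L(\lambda)&=\ip{P_\lambda(t)x}{x}-2\ip{\Psi_\lambda(T)\Phi_\lambda(t)^{-1}x}{y}
+\ip{\Pi_\lambda(T)y}{y}-\lambda^\top c.\label{L}
\end{align}
Finally, let $X_\lambda$ solve the linear closed-loop equation
\begin{equation}\label{closed}
\dot X_\lambda=(A-S_\lambda P_\lambda)X_\lambda-S_\lambda\eta_\lambda
\ \text{ on }[t,T),\qquad X_\lambda(t)=x,
\end{equation}
and define
\begin{equation}\label{feedback}
u_\lambda=-R_\lambda^{-1}B^\top(P_\lambda X_\lambda+\eta_\lambda)\ \text{ on }[t,T).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.4]{Sun}}]\label{thm2}
Assume {\rm(H1)} and {\rm(H2)}, and let $(t,x,y)\in[0,T)\times\R^n\times\R^n$ admit
a strictly feasible control. Then $L$ attains its maximum on $\Gamma$. For every
maximizer $\lambda^*$, the control $u_{\lambda^*}$ is the unique solution of
Problem {\rm(CLQ)}, and $J_0(u_{\lambda^*})=L(\lambda^*)$.
\end{theorem}

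The two theorems are proved in Sections~5 and~6, respectively.

\section{Approach by the Hamiltonian system}

From now on (H1) and (H2) are in force. In this section and the next, $Q$ and $R$ are
fixed as in \eqref{QR}. An \emph{extremal} is an $\R^n\times\R^n$-valued solution of
\begin{equation}\label{Ham}
\dot X=AX-SY,\qquad \dot Y=-QX-A^\top Y.
\end{equation}
The coefficients are integrable on $[0,T]$, so a solution on any subinterval extends
uniquely to $[0,T]$. The \emph{control} of an extremal is $u=-R^{-1}B^\top Y$.
It is square-integrable, and $(X,u)$ is a state-control pair.

\begin{lemma}[Green's formula]\label{lemgreen}
If $(X,Y)$ is an extremal with control $u$, and $(Z,v)$ is a state-control pair on
$[a,b]$, then
\begin{equation}\label{green}
\int_a^b\big[\ip{QX}{Z}+\ip{Ru}{v}\big]ds=\ip{Y(a)}{Z(a)}-\ip{Y(b)}{Z(b)}.
\end{equation}
\end{lemma}

\begin{proof}
Since $B^\top Y=-Ru$,
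\[
\frac{d}{ds}\ip{Y}{Z}=\ip{-QX-A^\top Y}{Z}+\ip{Y}{AZ+Bv}=-\ip{QX}{Z}-\ip{Ru}{v}.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lemstrict}
Let $0\le a<b\le T$, and let $(X,Y)$ be a nonzero extremal with $X(a)=0$ or $X(b)=0$.
Then $\ip{Y(a)}{X(a)}>\ip{Y(b)}{X(b)}$.
\end{lemma}

\begin{proof}
By \eqref{green}, the difference of the two sides is
$\int_a^b[\ip{QX}{X}+\ip{Ru}{u}]ds\ge0$. Suppose it is zero. Then $u=0$ a.e.\ on
$[a,b]$, so $\dot X=AX$ there. As $X$ vanishes at an endpoint, $X=0$ on $[a,b]$.
By (H2), choose $(Z,v)$ with $Z(a)=Y(a)$ and $Z(b)=0$. Now \eqref{green} reads
$0=|Y(a)|^2$. Thus $(X,Y)$ vanishes at $a$, hence everywhere, a contradiction.
\end{proof}

For $\tau\in[0,T]$, let $(U_\tau,V_\tau)$ be the \emph{principal solution} at $\tau$,
that is, the pair of $n\times n$ matrix functions solving \eqref{Ham} with
\[
U_\tau(\tau)=0,\qquad V_\tau(\tau)=I.
\]

\begin{proposition}\label{propK}
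For $s\ne\tau$ the matrix $U_\tau(s)$ is invertible, and
$K_\tau(s):=V_\tau(s)U_\tau(s)^{-1}$ is symmetric. It is positive definite if $s<\tau$
and negative definite if $s>\tau$. Every extremal $(X,Y)$ satisfies
\begin{align}
V_\tau(s)^\top X(s)-U_\tau(s)^\top Y(s)&=X(\tau), &&s\in[0,T],\label{cons}\\
K_\tau(s)X(s)-\big[U_\tau(s)^{-1}\big]^\top X(\tau)&=Y(s), &&s\ne\tau.\label{sweep}
\end{align}
\end{proposition}

\begin{proof}
If $(Z,v)$ comes from a second extremal $(\tilde X,\tilde Y)$, the left side of
\eqref{green} is symmetric in the two extremals. Hence
$\ip{\tilde Y}{X}-\ip{\tilde X}{Y}$ is constant. Taking
$(\tilde X,\tilde Y)=(U_\tau\xi,V_\tau\xi)$ for $\xi\in\R^n$, and evaluating the
constant at $\tau$, we get \eqref{cons}.

Applied to the columns of $(U_\tau,V_\tau)$, \eqref{cons} says that $U_\tau^\top V_\tau$
is symmetric. Apply Lemma~\ref{lemstrict} to $(U_\tau\xi,V_\tau\xi)$, $\xi\ne0$, on the
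interval between $s$ and $\tau$. It shows that $U_\tau(s)^\top V_\tau(s)$ is positive
definite for $s<\tau$ and negative definite for $s>\tau$. So $U_\tau(s)$ is invertible
for $s\neq\tau$, and $K_\tau=(U_\tau^{-1})^\top(U_\tau^\top V_\tau)U_\tau^{-1}$ is
symmetric with the same sign. Solving \eqref{cons} for $Y(s)$ gives \eqref{sweep}.
\end{proof}

\section{Riccati equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm1}]
Put $(K,\tau,\mathcal I)=(P,T,[0,T))$ in the case of \eqref{RicP}, and
$(K,\tau,\mathcal I)=(-\Pi,t,(t,T])$ in the case of \eqref{RicPi}.
Both differential equations become
\begin{equation}\label{RicK}
\dot K+K(A-SK)=-Q-A^\top K\quad\text{on }\mathcal I.
\end{equation}

\emph{Existence.} Differentiating $K_\tau U_\tau=V_\tau$ and using \eqref{Ham}, we see
that $K_\tau$ solves \eqref{RicK}. Moreover, $K_\tau^{-1}=U_\tau V_\tau^{-1}\to0$ as
$s\to\tau$. By Proposition~\ref{propK}, the functions
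\begin{equation}\label{PPi}
P=K_T\ \text{ on }[0,T),\qquad \Pi=-K_t\ \text{ on }(t,T]
\end{equation}
are positive definite. Their inverses tend to zero at the singular endpoint, so their
least eigenvalues tend to infinity.

\emph{Uniqueness.} Let $K$ come from any symmetric solution. The boundary condition
implies that $K(s)$ is invertible near $\tau$ and that $K(s)^{-1}\to0$ as $s\to\tau$.
Given $r\in\mathcal I$ and $\xi\in\R^n$, solve $\dot X=(A-SK)X$ on $\mathcal I$ with
$X(r)=\xi$, and put $Y=KX$. By \eqref{RicK}, $(X,Y)$ solves \eqref{Ham} on $\mathcal I$,
so it extends to an extremal on $[0,T]$. In particular $Y$ is bounded, and therefore
$X(\tau)=\lim_{s\to\tau}K(s)^{-1}Y(s)=0$. Now \eqref{sweep} gives
$K(r)\xi=Y(r)=K_\tau(r)\xi$. Thus $K=K_\tau$.
\end{proof}

\begin{proposition}\label{propPhi}
The solutions of \eqref{Phi} and \eqref{Psi} are $\Phi=U_TU_T(0)^{-1}$ and
$\Psi=V_TU_T(0)^{-1}$. In particular, $\Phi(s)\to0$ as $s\uparrow T$, and for $s\in[0,T)$
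the matrix $\Phi(s)$ is invertible with
\begin{equation}\label{PsiPhi}
\Psi(T)\Phi(s)^{-1}=U_T(s)^{-1}.
\end{equation}
\end{proposition}

\begin{proof}
This pair solves \eqref{Ham}, with $\Phi(0)=I$ and $\Psi=P\Phi$ on $[0,T)$, so it solves
\eqref{Phi} and \eqref{Psi}. The rest follows from Proposition~\ref{propK} and from
$U_T(T)=0$, $V_T(T)=I$.
\end{proof}

\begin{remark}
Although we do not need it, the approximation of $P$ in \cite{Sun} can be read off as
well. Let $(U^j,V^j)$ solve \eqref{Ham} with value $(j^{-1}I,I)$ at $T$.
By \eqref{green}, $\ip{V^j(s)\xi}{U^j(s)\xi}\ge j^{-1}|\xi|^2$, so $U^j$ is invertible on
$[0,T]$. Then $P^j=V^j(U^j)^{-1}$ solves \eqref{RicK} on $[0,T]$ with $P^j(T)=jI$.
By linearity, $(U^j,V^j)-(U_T,V_T)$ is $j^{-1}$ times a fixed solution of \eqref{Ham}.
Hence $P^j-P=O(1/j)$ uniformly on compact subsets of $[0,T)$.
\end{remark}

\section{Proof of Theorem~\ref{thm2}}

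For $u\in\cU(t,x,y)$ and $\lambda\in\Gamma$, write
\[
g(u)=\big(J_1(u)-c_1,\dots,J_k(u)-c_k\big)^\top,\qquad
\ell(\lambda,u)=J_0(u)+\lambda^\top g(u).
\]
We prepare two lemmas, neither of which requires a feasible control to exist.

\begin{lemma}\label{lemfeedback}
For each $\lambda\in\Gamma$, $X_\lambda$ and $u_\lambda$ agree on $[t,T)$ with the state
and the control of an extremal for the weights $Q_\lambda,R_\lambda$. Moreover,
$u_\lambda\in\cU(t,x,y)$ and $\ell(\lambda,u_\lambda)=L(\lambda)$.
\end{lemma}

\begin{proof}
We use Sections~4 and~5 with $Q=Q_\lambda$ and $R=R_\lambda$. The extremal
\[
\begin{pmatrix}X\\Y\end{pmatrix}
=\begin{pmatrix}U_T\\V_T\end{pmatrix}U_T(t)^{-1}x
+\begin{pmatrix}U_t\\V_t\end{pmatrix}U_t(T)^{-1}y
\]
has $X(t)=x$ and $X(T)=y$, so its control $u$ lies in $\cU(t,x,y)$.
By \eqref{PPi} and \eqref{PsiPhi}, formula \eqref{sweep} with $\tau=T$ says that
$Y=P_\lambda X+\eta_\lambda$ on $[t,T)$. Thus $X$ solves \eqref{closed}, whence
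$X=X_\lambda$ and $u=u_\lambda$ on $[t,T)$.

Put $G=U_T(t)^{-1}=\Psi_\lambda(T)\Phi_\lambda(t)^{-1}$. Formula \eqref{cons} with
$\tau=T$ and $s=t$, applied to the columns of $(U_t,V_t)$, gives
$U_t(T)=-U_T(t)^\top$. So \eqref{sweep}, with $(\tau,s)=(T,t)$ and $(\tau,s)=(t,T)$, yields
\[
Y(t)=P_\lambda(t)x-G^\top y,\qquad Y(T)=Gx-\Pi_\lambda(T)y.
\]
By \eqref{green} with $(Z,v)=(X,u)$, and by \eqref{L},
\[
\ell(\lambda,u_\lambda)=\ip{Y(t)}{x}-\ip{Y(T)}{y}-\lambda^\top c=L(\lambda).\qedhere
\]
\end{proof}

\begin{lemma}\label{lemdual}
For each $\lambda\in\Gamma$,
\begin{equation}\label{min}
\ell(\lambda,u)\ge L(\lambda)+\delta\|u-u_\lambda\|^2,\qquad u\in\cU(t,x,y),
\end{equation}
and there is a constant $C_\lambda$ such that
\begin{equation}\label{grad}
-\delta^{-1}C_\lambda^2|\mu-\lambda|^2\le
L(\mu)-L(\lambda)-(\mu-\lambda)^\top g(u_\lambda)\le0,\qquad \mu\in\Gamma.
\end{equation}
\end{lemma}

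\begin{proof}
Let $u\in\cU(t,x,y)$ have state $X$. The state-control pair
$(Z,v)=(X-X_\lambda,u-u_\lambda)$ satisfies $Z(t)=Z(T)=0$. Set
\[
b_i=\int_t^T\big[\ip{Q_iX_\lambda}{Z}+\ip{R_iu_\lambda}{v}\big]ds\quad(0\le i\le k),
\qquad b=(b_1,\dots,b_k)^\top.
\]
By \eqref{bound}, $|b|\le C_\lambda\|v\|$ with $C_\lambda$ independent of $u$.
By Lemma~\ref{lemfeedback} and \eqref{green}, $b_0+\lambda^\top b=0$.
Expanding the quadratic functionals, we find for every $\mu\in\Gamma$ that
\begin{equation}\label{expand}
\begin{aligned}
\ell(\mu,u)-\ell(\mu,u_\lambda)
&=2(b_0+\mu^\top b)+\int_t^T\big[\ip{Q_\mu Z}{Z}+\ip{R_\mu v}{v}\big]ds\\
&\ge-2C_\lambda|\mu-\lambda|\,\|v\|+\delta\|v\|^2.
\end{aligned}
\end{equation}
The case $\mu=\lambda$ is \eqref{min}. For general $\mu$, take $u=u_\mu$. The left side
of \eqref{expand} is then the middle term of \eqref{grad}. It is at most $0$ by
\eqref{min} applied at $\mu$. The last line of \eqref{expand} is at least
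$-\delta^{-1}C_\lambda^2|\mu-\lambda|^2$, by completing the square.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm2}]
By \eqref{grad}, $L$ is continuous on $\Gamma$ and
\begin{equation}\label{partial}
\frac{\partial L}{\partial\lambda_i}(\lambda)=J_i(u_\lambda)-c_i,\qquad i=1,\dots,k,
\end{equation}
the derivative being one-sided where $\lambda_i=0$. Let $\bar u$ be strictly feasible.
All entries of $g(\bar u)$ are negative, so \eqref{min} gives
\[
L(\lambda)\le J_0(\bar u)+\lambda^\top g(\bar u)\to-\infty
\qquad\text{as }|\lambda|\to\infty\text{ in }\Gamma.
\]
Hence $L$ attains its maximum.

Let $\lambda^*$ be any maximizer, and put $u^*=u_{\lambda^*}$. At $\lambda^*$ the $i$th
derivative in \eqref{partial} is at most zero, and it equals zero if $\lambda_i^*>0$.
This means that $u^*$ is feasible and that $(\lambda^*)^\top g(u^*)=0$. Consequently
$L(\lambda^*)=\ell(\lambda^*,u^*)=J_0(u^*)$. For every feasible $u$, \eqref{min} now gives
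\[
J_0(u)\ge\ell(\lambda^*,u)\ge J_0(u^*)+\delta\|u-u^*\|^2.
\]
So $u^*$ is optimal, and it is the only optimal control.
\end{proof}

\begin{remark}
Formula \eqref{partial} is an instance of the envelope principle of Danskin
\cite{Danskin}; compare also the gradient formulas in \cite{LLTM}. Because of the
explicit remainder in \eqref{grad}, we did not have to study how $P_\lambda$ or
$u_\lambda$ depends on $\lambda$.
\end{remark}

\section{Examples}

The first example recomputes the two scalar problems of \cite[Section~7]{Sun} from the
principal solution. The second shows that feasibility alone would not suffice in
Theorem~\ref{thm2}.

\begin{example}
Let $n=m=1$ and $A=B=1$, with constant weights $Q=q\ge0$ and $R=r>0$.
Put $\alpha=\sqrt{1+q/r}$. System \eqref{Ham} amounts to $\ddot X=\alpha^2X$ and
$Y=r(X-\dot X)$. Therefore $U_\tau(s)=(r\alpha)^{-1}\sinh\alpha(\tau-s)$, and
\begin{gather*}
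P(s)=r\big[\alpha\coth\alpha(T-s)+1\big],\qquad
\Pi(s)=r\big[\alpha\coth\alpha(s-t)-1\big],\\
\Psi(T)\Phi(s)^{-1}=\frac{r\alpha}{\sinh\alpha(T-s)}.
\end{gather*}
The choice $q=0$, $r=1$ is the minimum energy problem.

Next take $[t,T]=[0,1]$, $x=1$ and $y=0$, and minimize $\int_0^1(15X^2+u^2)ds$ subject to
$J_1(u)=\int_0^1u^2ds\le3$. The minimum energy is $1+\coth1<3$, so a strictly feasible
control exists. Here $q=15$ and $r=1+\lambda$, so that
$X_\lambda(s)=\sinh\alpha(1-s)/\sinh\alpha$ with $\alpha^2=(16+\lambda)/(1+\lambda)$.
By \eqref{partial},
\[
L'(\lambda)=\int_0^1(\dot X_\lambda-X_\lambda)^2ds-3
=\frac{\alpha^2+1}{2\alpha}\coth\alpha+\frac{\alpha^2-1}{2\sinh^2\alpha}-2.
\]
This vanishes at $\alpha\approx3.693$, that is, at $\lambda\approx0.187$. By the upper
bound in \eqref{grad} this point is a maximizer, in agreement with \cite{Sun}.
\end{example}

\begin{example}
Let $\dot X=u$ on $[0,1]$, with $x=0$ and $y=1$. Minimize $\int_0^1(X^2+u^2)ds$ subject
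to $J_1(u)=\int_0^1u^2ds\le1$. By the Cauchy--Schwarz inequality, $J_1\ge1$ on
$\cU(0,0,1)$, with equality only for $u\equiv1$. So there is one feasible control and no
strictly feasible one. With $\beta=(1+\lambda)^{-1/2}$ we have
$u_\lambda(s)=\beta\cosh(\beta s)/\sinh\beta$, which is not constant. Thus
$L'(\lambda)=J_1(u_\lambda)-1>0$ for all $\lambda\ge0$ by \eqref{grad}, and $L$ has no maximum.
\end{example}

\section{Conclusions}

Under (H1) and (H2), the singular coefficients in Sun's feedback are quotients of
solutions of a linear system that is regular on all of $[0,T]$, and Green's formula
supplies their properties. The proof also isolates the roles of two hypotheses.
Controllability is invoked once, in Lemma~\ref{lemstrict}. Strict feasibility is invoked
once, to ensure that $L$ has a maximizer.

\begin{thebibliography}{99}

\bibitem{AKPP} J.~Ackermann, T.~Kruse, P.~Petrov, and A.~Popier,
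\emph{Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control
with linear terminal constraint}, arXiv:2601.03747, 2026.

\bibitem{BSX} X.~Bi, J.~Sun, and J.~Xiong,
\emph{Optimal control for controllable stochastic linear systems},
arXiv:1906.03603, 2019.

\bibitem{BK} P.~Brunovsk\'y and J.~Komorn\'{\i}k,
\emph{The Riccati equation solution of the linear-quadratic problem with constrained
terminal state}, IEEE Trans. Automat. Control, 26 (1981), 398--402.

\bibitem{BH} A.~E.~Bryson and Y.-C.~Ho,
\emph{Applied Optimal Control}, Hemisphere, Washington, DC, 1975.

\bibitem{CGP} Y.~Chen, T.~T.~Georgiou, and M.~Pavon,
\emph{Optimal steering of a linear stochastic system to a final probability
distribution, Part III}, arXiv:1608.03622, 2016.

\bibitem{Coppel} W.~A.~Coppel,
\emph{Disconjugacy}, Lecture Notes in Math. 220, Springer, Berlin, 1971.

\bibitem{Danskin} J.~M.~Danskin,
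\emph{The Theory of Max-Min and Its Application to Weapons Allocation Problems},
Springer, Berlin, 1967.

\bibitem{Dreyfus} S.~E.~Dreyfus,
\emph{Control problems with linear dynamics, quadratic criterion, and linear terminal
constraints}, RAND Paper P-3487, 1966.

\bibitem{HPR} A.~Hindawi, J.-B.~Pomet, and L.~Rifford,
\emph{Mass transportation with LQ cost functions}, arXiv:1105.4037, 2011.

\bibitem{LLTM} A.~E.~B.~Lim, Y.~Q.~Liu, K.~L.~Teo, and J.~B.~Moore,
\emph{Linear-quadratic optimal control with integral quadratic constraints},
Optimal Control Appl. Methods, 20 (1999), 79--92.

\bibitem{Luenberger} D.~G.~Luenberger,
\emph{Optimization by Vector Space Methods}, Wiley, New York, 1969.

\bibitem{Reid} W.~T.~Reid,
\emph{Riccati Differential Equations}, Academic Press, New York, 1972.

\bibitem{Sun} J.~Sun,
\emph{Linear quadratic optimal control problems with fixed terminal states and integral
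quadratic constraints}, arXiv:1705.03656, 2017.

\end{thebibliography}

\end{document}
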